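# Worst-case Detours for Motion Planning in Convex Clutter

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much longer than a straight line the shortest path through convex clutter in $\mathbb R^n$, $n\ge2$, can be. For $m$ disjoint convex obstacles of diameter at most $d$, we show that the excess length is at most $32\,d\,m^{2/(n+1)}$. This is tight up to a factor independent of $n$, $m$ and $d$. For disjoint obstacles of mixed sizes, we determine when the excess is bounded by a constant $C(n,p)$ times the $\ell^p$ norm of the diameters: exactly when $p<(n+1)/2$ if $n\ge3$, and exactly when $p\le1$ in the plane. Finally, suppose the obstacles lie in a convex region of diameter $D$, cover no point more than $k<n$ times, and have at most $M$ intersecting subfamilies. For fixed $n$, the worst excess in the region then has order $D\,M^{1/(n-k+2)}$. These results supply admissible upper bounds on path length for region-based planning abstractions.

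## 1 Introduction

Picture a point robot that must cross a storeroom. The room is convex, and so is each crate and panel inside it. A high-level planner knows how many objects there are and how large they are, and wants to bound the cost of the crossing before examining their geometry. The straight-line distance is a lower bound. An upper bound requires knowing how well convex objects can imitate a maze.

Vega-Brown and Roy [2018] use such bounds in their admissible abstractions for navigation. They call a region $\epsilon$-convex if any two of its points are joined within it by a path at most $1+\epsilon$ times as long as their distance. They remark that a convex region cluttered with convex objects of bounded diameter is $\epsilon$-convex with $\epsilon=\pi\sqrt{n/(2(n+1))}$. The remark needs further hypotheses, since it fails for two points on opposite faces of one thin panel. However, one panel adds only a bounded *amount* to the length of any path. This suggests asking what additive allowance makes the straight-line distance a valid upper bound.

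In this paper, we determine that allowance for disjoint convex obstacles, up to an absolute constant, in all dimensions at once. Walking around each of $m$ obstacles of diameter $d$ costs $O(dm)$, but the true worst case has order $d\,m^{2/(n+1)}$. In particular, $2^n$ such obstacles in $\mathbb R^n$ force no more than a constant times the detour that one can force. We then find which $\ell^p$ norms of the diameters control the detour, where the plane turns out to be exceptional. Last, we treat obstacles of limited overlap inside a bounded convex region.

## 2 Problem Formulation

Throughout, $n\ge2$. An *obstacle* is a nonempty bounded open convex subset of $\mathbb R^n$. A *clutter* is a finite family of obstacles $O_1,\dots,O_m$, with diameters $\mathbf d=(d_1,\dots,d_m)$. Its *ply* is the largest number of obstacles with a common point. We write $M$ for the number of nonempty subfamilies that have a common point. A disjoint clutter has ply one and $M=m$.

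A point or path is *free* if it meets no obstacle. Cost is path length, and $c^*(x,y)$ is the least cost of a free path from $x$ to $y$. The *detour* of the clutter is
$$\Delta=\sup\{c^*(x,y)-|x-y| : x,y\text{ free}\}.$$

A *region* is a compact convex set $R$ that contains all the obstacles. We write $\Delta_R$ for the same supremum over free $x,y\in R$. It makes no difference whether paths must stay in $R$, because nearest-point projection onto $R$ does not increase length and sends outside points to the free set $\partial R$.

In a disjoint clutter, the boundary of each obstacle is free. Any two points of $\partial O_i$ are joined along it by an arc of length at most $\frac\pi2d_i$, since a planar section of $O_i$ has perimeter at most $\pi d_i$. Following a segment and walking around each obstacle it meets gives
$$\Delta\le\frac\pi2\sum_i d_i. \tag{1}$$

Our obstacles may touch, but no result depends on this. They can be shrunk slightly and smoothed with an arbitrarily small effect on any given finite cost (appendix A, proposition 1).

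## 3 Reachable Sets

To improve on (1), we follow the whole reachable set
$$S_t=\{z:c^*(x,z)\le t\}$$
as the budget $t$ grows. We measure its progress from a random reference point $q$.

Suppose the obstacles are disjoint, and let $X$ be the point of $S_t$ nearest to $q$. The distance from $q$ to $S_t$ falls quickly unless $X$ lies on an obstacle that faces almost directly away from $q$. For a fixed boundary point, this alignment is unlikely. The difficulty is that $X$ depends on $q$, and a curved obstacle has normals in every direction.

Convexity resolves this difficulty. Translate each $q$ by a fixed multiple of the obstacle's outward normal at its own nearest point $X$. This map cannot compress volume (appendix A, proposition 2). With a suitable multiple, it sends each badly aligned $q$ into a small ball around the obstacle. Badly aligned reference points are therefore rare, whatever the shapes of $S_t$ and the obstacle.

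When obstacles overlap, their boundaries are no longer free, and the nearest point can stall for a long time. We then follow the point of $S_t$ *farthest* from $q$. The same volume inequality bounds the cost of doubling the distance from the start (appendix A, proposition 3).

## 4 Mazes

Our lower bounds come from one construction. Start with a polytope $2K$ and cut off thin caps, one at a time, until only $K$ remains. The interiors of the caps are disjoint convex obstacles. A path from $K$ to the outside must travel in the cuts. If every cut is nearly parallel to the nearby facets of $K$, the path gains little height per unit of length (appendix A, proposition 4).

We use two choices of $K$. A nearly round polytope gives a maze of at most $(5w)^{n+1}$ obstacles, each of diameter $O(1/w)$, that costs $\Omega(w)$ to leave (proposition 5). The implied constants do not depend on $n$. A nearly square polygon, whose sides shrink geometrically toward its four corners, gives a planar maze with a few long obstacles and many tiny ones (proposition 6).

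## 5 Admissible Bounds

We first bound the detour using the largest diameter (section 5.1), then using all the diameters (section 5.2), and finally allow overlap (section 5.3).

### 5.1 A Bound for Disjoint Clutter

The bound balances two costs. Take $d=1$. Reaching a random point within distance $w$ of the start costs about $w^2$, once $w^{n+1}$ is large compared with $m$. From there, a line toward the goal meets about $m/w^{n-1}$ obstacles. The two agree when $w\approx m^{1/(n+1)}$.

**Theorem 1.** *Every disjoint clutter in $\mathbb R^n$ with at most $m$ obstacles, each of diameter at most $d$, satisfies*
$$\Delta\le32\,d\,m^{2/(n+1)}.$$
*There is an absolute constant $c>0$ such that, for all $n\ge2$, $m\ge1$ and $d>0$, some such clutter has $\Delta\ge c\,d\,m^{2/(n+1)}$.*

**Corollary 1.** *Let a region $R$ contain such a clutter, and let $\mathbf s,\mathbf s'$ be nonempty sets of free points of $R$. Put*
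$$l=\inf_{x\in\mathbf s}\inf_{y\in\mathbf s'}|x-y|,\qquad u=\sup_{x\in\mathbf s}\inf_{y\in\mathbf s'}|x-y|+32\,d\,m^{2/(n+1)}.$$
*From every $x\in\mathbf s$, the optimal cost of reaching $\mathbf s'$ within $R$ lies in $[l,u]$. Moreover, the $\epsilon$-convexity inequality holds for all free pairs in $R$ at distance at least $32\,d\,m^{2/(n+1)}/\epsilon$.*

*Proof.* See appendix A, theorem 1. The corollary is immediate. ∎

In the terms of Vega-Brown and Roy, $(\mathbf s,\mathbf s',l,u)$ is an admissible valuation bound for the operator consisting of all continuous free paths in $R$ from $\mathbf s$ to $\mathbf s'$.

### 5.2 A Bound for Mixed Sizes

Theorem 1 charges every obstacle as if it were the largest. Write $\|\mathbf d\|_p=(\sum_id_i^p)^{1/p}$. For equal diameters, the bound in theorem 1 is $32\|\mathbf d\|_{(n+1)/2}$, so one might expect this norm to control the detour in general. It narrowly fails to do so when $n\ge3$. In the plane, no exponent better than the one in (1) works.

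**Theorem 2.** *Let $0<p<\infty$. There is a constant $C(n,p)$ such that every disjoint clutter in $\mathbb R^n$ satisfies $\Delta\le C(n,p)\|\mathbf d\|_p$ if and only if*

- *$n=2$ and $p\le1$, or*
- *$n\ge3$ and $p<(n+1)/2$.*

*Proof.* See appendix A, theorem 2. ∎

In the plane, long walls meet at points, and tiny obstacles can plug those gaps while contributing almost nothing to the norm. In higher dimensions, we avoid most tiny obstacles by planning inside a random subspace of dimension $\lceil n/2\rceil$.

### 5.3 A Bound for Overlapping Clutter

Obstacles in configuration space often overlap. Ply $n$ is enough to disconnect the free space, as one sees by thickening the facets of a simplex. Below that threshold, each additional unit of ply has the effect of removing one dimension.

**Theorem 3.** *Let $1\le k\le n-1$ and $M\ge1$. If a clutter of ply at most $k$, with at most $M$ intersecting subfamilies, lies in a region $R$ of diameter $D$, then all free $x,y\in R$ satisfy*
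$$c^*(x,y)\le26\,D\,(40^nM)^{1/(n-k+2)}.$$
*Some such clutter and region have $\Delta_R\ge c\,D\,(3^{-k}M)^{1/(n-k+2)}$, where $c>0$ is absolute.*

**Corollary 2.** *Let $0<d\le D$. Over disjoint clutters of at most $m$ obstacles of diameter at most $d$, in regions of diameter $D$, the supremum of $\Delta_R$ is within absolute constant factors of*
$$\min\{d\,m^{2/(n+1)},\;D\,m^{1/(n+1)}\}.$$

*Proof.* See appendix A, theorem 3. ∎

The ratio between the two bounds in theorem 3 is independent of $M$ and $D$. It is bounded by an absolute constant when $k\le n/2$.

## 6 Related Work

Upper and lower cost bounds for abstract actions come from the angelic semantics of Marthi, Russell and Wolfe [2008]. Vega-Brown and Roy [2018] apply them to continuous regions and introduce $\epsilon$-convexity. A multiplicative bound of the kind they suggest does hold for disjoint convex obstacles that are *fat* [Chew et al., 2002]. Our bounds make no fatness assumption.

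The closest work is that of Dumitrescu and Tóth [2023], who study the ratio of geodesic to Euclidean diameter in a convex polygon with $m$ disjoint convex holes. They place its worst case between $\Omega(m^{1/3})$ and $O(m^{1/2})$. For holes of relative diameter $\delta=d/D$, they prove the upper bound $O(1+\min\{\delta m^{3/4},\delta^{1/2}m^{1/2}\})$. The planar case of corollary 2 replaces this with the tight order $1+\min\{\delta m^{2/3},m^{1/3}\}$. We use two of their ideas: averaging to avoid badly oriented obstacles, and escaping to a line that meets few obstacles. Their estimates analyze individual planar paths, whereas ours analyze reachable sets.

Mazes made from nested convex layers have appeared several times. Besides the planar construction of Dumitrescu and Tóth, Globevnik [2015] and Alarcón, Globevnik and López [2019] use nested polytopes and tangent discs to force infinite path length in a ball. Kisfaludi-Bak and Theocharous [2025] build walls of disjoint triangles to realize finite metrics approximately in $\mathbb R^3$. Our round maze uses the same scaling as these, with layer spacing quadratic in obstacle size. Filling the shell with solid pieces is what makes its constants independent of dimension.

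Proposition 2 is an elementary relative of the volume estimates for gradient maps used in the Alexandrov–Bakelman–Pucci method and in optimal transport [McCann, 1997]. We prove the form we need.

## 7 Conclusions

We have determined the worst-case detour through disjoint convex clutter up to an absolute constant, found which $\ell^p$ norms of the diameters control it, and found the growth rate for clutter of ply less than $n$ in a bounded convex region. The bounds concern the length of continuous paths, and the proofs do not provide an efficient way to find those paths. For overlapping clutter, we have not determined the best bound in terms of $m$ alone, or its dependence on the obstacle diameters.

## A Proofs

We write $B(z,r)$ for a closed ball and $\omega_n$ for the volume of the unit ball. Rates of change are right-hand Dini derivatives. If a monotone function takes values in an interval of length $V$, the times at which it changes at rate at least $\beta$ have measure at most $V/\beta$. By the Arzelà–Ascoli theorem, finite optimal costs are attained and $\{(t,z):z\in S_t\}$ is closed. This gives the measurability needed for Fubini's theorem below.

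Call a clutter *regular* if $O_i=\{G_i<0\}$ for smooth convex functions $G_i$, and at every point the gradients of those $G_i$ that vanish there are linearly independent.

**Proposition 1.** *Every clutter has a sequence of regular approximations $O_i^{(j)}$, with closures contained in $O_i$, whose optimal costs converge to $c^*(x,y)$ for all free $x,y$.*

*Proof.* Given a nonempty compact $K_i\subset O_i$, choose a polytope $P_i=\{\max_lf_l\le0\}\subset O_i$, where the $f_l$ are affine and negative on $K_i$. Let $H_i=\sum_le^{\beta f_l}$, with $\beta$ so large that $H_i<1/2$ on $K_i$. For $b_i\in(1/2,1)$ we have $K_i\subset\{H_i<b_i\}\subset P_i$. Sard's theorem, applied to each subfamily of the $H_i$, shows that almost every choice of the $b_i$ gives a regular clutter.

Let the $K_i$ exhaust the $O_i$. The approximate costs are at most $c^*(x,y)$. Conversely, a sequence of approximating paths of bounded length has a uniformly convergent subsequence. Its limit is free for the original clutter, and length is lower semicontinuous. ∎

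Shrinking obstacles increases none of our parameters, so **we assume regularity in all upper bounds**. Let $\nu_i$ be the outward unit normal on $\partial O_i$. For a nonempty index set $\sigma$, call $\Gamma_\sigma=\bigcap_{i\in\sigma}\partial O_i$ a *ridge*. The functions $G_i$ vanishing at a point extend to a local coordinate system, which has two consequences.

1. Obstacles whose closures share a point also share an interior point. Hence there are at most $M$ nonempty ridges, and each has $|\sigma|$ at most the ply.
2. For a free point $X$, let
$$T(X)=\{v:\langle v,\nu_i(X)\rangle\ge0\text{ whenever }X\in\partial O_i\}.$$
Each $v\in T(X)$ is the initial velocity of a smooth free path from $X$. The path can be kept on every $\partial O_i$ through $X$ for which $\langle v,\nu_i(X)\rangle=0$.

**Proposition 2.** *Let $S\subset\mathbb R^n$ be nonempty and compact, and let $N:S\to\mathbb R^n$ be continuous, with*
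$$\langle N(z),z'-z\rangle\le0\quad\text{for all }z,z'\in S. \tag{2}$$
*Almost every $q$ has a unique nearest point $X^-(q)$ and a unique farthest point $X^+(q)$ in $S$. For every Borel set $A$,*
$$\operatorname{vol}\{q:q+N(X^-(q))\in A\}\le\operatorname{vol}A,\qquad\operatorname{vol}\{q:q-N(X^+(q))\in A\}\le\operatorname{vol}A.$$

*Proof.* Uniqueness holds wherever the convex functions $q\mapsto\max_{z\in S}\pm(2\langle q,z\rangle-|z|^2)$ are differentiable. For $q'=q\pm N(z)$,
$$|z'-q'|^2-|z-q'|^2=|z'-q|^2-|z-q|^2\mp2\langle N(z),z'-z\rangle. \tag{3}$$

Suppose first that $S$ is finite. By (2) and (3), translation by $N(z)$ maps the open nearest-point Voronoi cell of $z$ into itself. Likewise, translation by $-N(z)$ maps its open farthest-point cell into itself. Each map in the statement is therefore an injective piecewise translation outside a null set, and the inequalities follow.

In general, take finite subsets of $S$ converging to $S$ in the Hausdorff metric. Their nearest and farthest points converge to those of $S$ for almost every $q$. Fatou's lemma gives the inequalities for open $A$, and outer regularity gives them for Borel $A$. ∎

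**Proposition 3.** *Take a regular clutter of ply at most $k\le n-1$ for which the origin is free. Let $\tau(r)$ be the least cost of reaching the sphere $|z|=r$ from the origin. Then $\tau(r)\to0$ as $r\to0$. For $r>0$ and $0<s\le1/2$,*
$$\tau(2r)\le\tau(r)+\frac{4r}s+4\cdot40^ns^{n-k}\sum_\sigma\min\{sr,\operatorname{diam}\Gamma_\sigma\},$$
*where the sum is over ridges that meet $\{|z|\ge r/2\}$.*

*Proof.* The first claim holds because $T(0)\ne\{0\}$. For the second, scale so that $r=1$, and assume $\tau(1)<\infty$. Choose $q$ uniformly in $B(0,1/4)$. For $\tau(1)\le t<\tau(2)$, let $X$ be the point of $S_t$ farthest from $q$, which is unique for almost every $(t,q)$. The distance $\rho_q(t)=|X-q|$ is nondecreasing in $t$ and lies in $[3/4,9/4]$. Hence $|X|\ge1/2$.

Let $g$ be the projection of $X-q$ onto the cone $T(X)$. The optimality conditions give a possibly empty set $\sigma$ of obstacles with $X$ on their boundaries, such that
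$$g=X-q+\xi,\qquad\xi=\sum_{i\in\sigma}\lambda_i\nu_i(X),\qquad\lambda_i>0,\qquad g\perp\nu_i(X)\quad(i\in\sigma).$$
In particular, $|\xi|\le9/4$ and $\langle X-q,g\rangle=|g|^2$.

*Fast times.* Moving from $X$ in direction $g$ shows that $\rho_q$ grows at rate at least $\frac49|g|$. For each $q$, the times with $|g|>s$ thus have measure at most $\frac32\cdot\frac9{4s}\le4/s$.

*Slow times.* If $|g|\le s$, then $\sigma\ne\varnothing$, and $\Gamma_\sigma$ is one of the ridges in the sum. Fix $\sigma$ and $0<a\le s$.

The ball of radius $9/4$ in $\mathbb R^{|\sigma|}$ has an $a$-net of at most $(1+9/(2a))^{|\sigma|}\le(5/a)^k$ points. At each $z\in\Gamma_\sigma$, use the Gram–Schmidt frame of the normals $\nu_i(z)$, $i\in\sigma$, to carry a net point into their span. Then project it onto the cone they generate. This defines at most $(5/a)^k$ continuous fields $N$ on $\Gamma_\sigma$. Each satisfies (2), because the obstacles are convex.

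Suppose $(t,q)$ has index set $\sigma$ and $|g|\le a$. One of these fields has $|N(X)-\xi|\le a$. Put $q'=q-N(X)$. Then $X-q'=g+(N(X)-\xi)$, so
$$|X-q'|\le2a,\qquad\langle X-q',g\rangle=|g|^2. \tag{4}$$
By (3), $X$ is a farthest point of $S_t\cap\Gamma_\sigma$ from $q'$. Thus
$$h_{q'}(t):=\max\{|z-q'|:z\in S_t\cap\Gamma_\sigma\}\le2a.$$
Let $z_\sigma$ be a point of $\Gamma_\sigma$ that is cheapest to reach from the origin. The last inequality implies $q'\in B(z_\sigma,2a)$.

For fixed $t$, proposition 2 applied to $S_t\cap\Gamma_\sigma$ now bounds the volume of these $q$ by $(5/a)^k\omega_n(2a)^n$. This tends to zero with $a$. We may therefore ignore the case $g=0$.

Suppose that $a/2<|g|\le a$. We can move from $X$ in direction $g$ while staying on $\Gamma_\sigma$. By (4), $h_{q'}$ then grows at rate at least $|g|/|X-q'|\ge1/4$. Let $A$ be the set of all pairs $(t,q')$ at which $h_{q'}$ is at most $2a$ and grows at rate at least $1/4$. The function $h_{q'}$ is nondecreasing and varies by at most $\operatorname{diam}\Gamma_\sigma$. Integrating first in $t$ gives
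$$\operatorname{vol}_{n+1}A\le\omega_n(2a)^n\cdot8\min\{s,\operatorname{diam}\Gamma_\sigma\}.$$

Apply proposition 2 to each time slice of $A$ and each field $N$, integrate in $t$, and divide by $\operatorname{vol}B(0,1/4)$. The expected measure of the times with index set $\sigma$ and $a/2<|g|\le a$ is at most
$$8\,(5/a)^k(8a)^n\min\{s,\operatorname{diam}\Gamma_\sigma\}.$$
Sum over $a=s,s/2,s/4,\dots$ and over $\sigma$. Since $k\le n-1$, we have $\sum_aa^{n-k}\le2s^{n-k}$ and $16\cdot5^k8^n\le4\cdot40^n$. Adding the fast times proves the claim. ∎

**Proposition 4.** *Let $\phi(z)=\max_i\langle a_i,z\rangle$, where $K=\{\phi\le1\}$ is a bounded polytope. Given positive integers $n_i$, define for $1\le b\le2$*
$$Z_i(b)=\{z:\langle a_i,z\rangle\ge b,\ \ \langle a_j,z\rangle\le b+1/n_j\text{ for all }j\}.$$
*Suppose $|a_i-a_j|\le\theta$ whenever $Z_i(b)\cap Z_j(b)\ne\varnothing$ for some $b$. Then there is a disjoint clutter in $\{1<\phi<2\}$ such that:*

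1. *it consists of at most $n_i$ obstacles for each $i$, each contained in some $Z_i(b)$; and*
2. *every free path from $\{\phi\le1\}$ to $\{\phi\ge2\}$ has length at least $1/\theta$ inside $\{1<\phi<2\}$.*

*Proof.* A *cut* is a pair $(i,b)$ with $b\in\{1,1+1/n_i,\dots,2-1/n_i\}$. Order all cuts by nonincreasing $b$. The obstacle of $(i,b)$ is the set of $z$ with
$$\phi(z)<2,\qquad\langle a_j,z\rangle<b'\text{ for all earlier cuts }(j,b'),\qquad\langle a_i,z\rangle>b.$$
Discard empty sets. The rest are open, convex and disjoint. The first two conditions imply $\langle a_j,z\rangle\le b+1/n_j$ for all $j$, which proves the first property.

Let $z$ be free with $1<\phi(z)<2$, and let $(i,b)$ be the first cut with $\langle a_i,z\rangle\ge b$. Equality holds because $z$ is free. If $\phi(z)=\langle a_j,z\rangle$, then $z\in Z_i(b)\cap Z_j(b)$, so $|a_i-a_j|\le\theta$.

Parametrize a rectifiable free path $\gamma$ by length. A Lipschitz function has derivative zero almost everywhere on each of its level sets. So at almost every time with $1<\phi(\gamma)<2$, the indices just described satisfy $\langle a_i,\dot\gamma\rangle=0$ and
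$$(\phi\circ\gamma)'=\langle a_j,\dot\gamma\rangle=\langle a_j-a_i,\dot\gamma\rangle\le\theta.$$
Integration gives the second property. ∎

**Proposition 5.** *For each integer $w\ge2$, the shell $\{1<|z|<3\}\subset\mathbb R^n$ contains a disjoint clutter of at most $(5w)^{n+1}$ obstacles, each of diameter at most $9/w$, such that every free path crossing the shell has length at least $w/5$ inside it.*

*Proof.* Put $\eta=1/w$. Let the $a_i$ form a maximal $\eta$-separated subset of the unit sphere, and take $n_i=w^2$. Comparing volumes, the number of $a_i$ is at most
$$(2w+1)^n-(2w-1)^n\le2n(2w+1)^{n-1}\le5^{n+1}w^{n-1}.$$
Maximality gives $(1-\eta^2/2)|z|\le\phi(z)\le|z|$, so $\{1<\phi<2\}$ lies in the shell. For $z\in Z_i(b)$,
$$|z|\le\frac{b+\eta^2}{1-\eta^2/2}\le b(1+2\eta^2),\qquad|z-ba_i|^2\le|z|^2-b^2\le5b^2\eta^2.$$
Hence $Z_i(b)$ has diameter at most $4\sqrt5\,\eta<9\eta$, and it meets $Z_j(b)$ only if $|a_i-a_j|\le2\sqrt5\,\eta<5\eta$. Apply proposition 4. ∎

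**Proposition 6.** *For each positive multiple $L$ of $8$, there is a disjoint planar clutter with $\Delta\ge L/(60\pi)-6$ and $\sum_id_i^p\le C(p)L$ for every $p>1$.*

*Proof.* Put $\alpha=2\pi/L$. Let $K$ be the convex $L$-gon with outward normals and side lengths
$$v_i=(\cos i\alpha,\sin i\alpha),\qquad\ell_i=2^{-\operatorname{dist}(i,(L/4)\mathbb Z)},$$
with indices taken modulo $L$. The polygon closes up and is invariant under a quarter turn about its center, which we take as the origin.

Its perimeter is at most $12$, so $K\subset B(0,3)$. It has a side of length one, so some vertex has norm at least $1/2$. The four rotations of that vertex span a square containing $B(0,1/3)$. The support numbers $h_i=\max_{z\in K}\langle v_i,z\rangle$ therefore lie in $[1/3,3]$ and satisfy $|h_i-h_{i+1}|\le3\alpha$. Set
$$a_i=v_i/h_i,\qquad n_i=\lceil7/(\ell_i\sin\alpha)\rceil.$$
Then $|a_i-a_{i+1}|\le3\alpha+27\alpha=30\alpha$.

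For $z\in Z_i(b)$, put $s_j=bh_j-\langle v_j,z\rangle$. We have $s_i\le0$, and $s_j\ge-h_j/n_j>-\frac12\ell_j\sin\alpha$ for all $j$. The identities $v_{j-1}+v_{j+1}=2v_j\cos\alpha$ and $h_{j-1}+h_{j+1}=2h_j\cos\alpha+\ell_j\sin\alpha$ give
$$s_{j-1}+s_{j+1}=2s_j\cos\alpha+b\ell_j\sin\alpha>0. \tag{5}$$

The $a_j$ are the vertices of the polar polygon of $K$, in cyclic order. The indices with $s_j\le0$, or equivalently $\langle a_j,z\rangle\ge b$, therefore form a cyclic interval. By (5), it has at most two elements. Thus proposition 4 applies with $\theta=30\alpha$. Since $2K\subset B(0,6)$, the detour from the origin to a point of norm $6$ is at least $L/(60\pi)-6$.

It remains to bound the diameters. On $Z_i(b)$, equation (5) gives $s_{i-1}+s_{i+1}\le2\ell_i\sin\alpha$. Both terms exceed $-\ell_i\sin\alpha$, because $\ell_{i\pm1}\le2\ell_i$. Hence $|s_{i+1}-s_{i-1}|\le4\ell_i\sin\alpha$. As a function of $z$, this difference has a gradient of length $2\sin\alpha$ orthogonal to $v_i$. So $Z_i(b)$ lies in a rectangle with sides $4\ell_i$ and $\ell_i/2$. The sum of the $p$th powers of the obstacle diameters is at most
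$$\sum_in_i(5\ell_i)^p\le\frac{8\cdot5^p}{\sin\alpha}\sum_i\ell_i^{p-1}\le\frac{64\cdot5^p}{(1-2^{1-p})\sin\alpha}\le C(p)L.\qquad∎$$

**Theorem 1 (restated).** *For at most $m$ disjoint obstacles of diameter at most $d$, the worst-case detour lies between $c\,d\,m^{2/(n+1)}$ and $32\,d\,m^{2/(n+1)}$.*

*Proof.* Put $\mu=m^{1/(n+1)}$.

*Reaching a random point.* Scale so that $d=1$, put $w=3\mu$, and fix points $z_i\in O_i$. Let $x$ be free. Define $\tau_x(q)=c^*(x,q)$ if $q$ is free. If $q\in O_i$, let $\tau_x(q)$ be the least cost from $x$ to $\partial O_i$.

Choose $q$ uniformly in $B(x,w)$. For $t<\tau_x(q)$, let $X$ be the point of $S_t$ nearest to $q$. The distance $|q-X|$ is nonincreasing in $t$ and lies in $(0,w]$. If the segment from $X$ to $q$ is initially free, this distance falls at rate at least one. Otherwise $X\in\partial O_i$ for some $i$, the segment enters $O_i$ immediately, and
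$$q-X=g-\lambda\nu_i(X),\qquad g\perp\nu_i(X),\qquad0<\lambda\le w.$$
If $|g|>1$, moving along $\partial O_i$ in direction $g$ reduces the distance at rate at least $1/w$. The times covered so far have measure at most $w^2$.

In the remaining case, say that $O_i$ *blocks* $(t,q)$. Since $t<\tau_x(q)$, we have $q\notin O_i$. The segment therefore leaves $O_i$ at a boundary point nearer to $q$, which cannot be in $S_t$. So $S_t$ contains some, but not all, of $\partial O_i$. This confines $t$ to an interval of length $\pi/2$ that does not depend on $q$.

Let $l$ be an integer nearest to $\lambda$. It takes at most $w+2$ values, and
$$|q+l\nu_i(X)-z_i|\le|X-z_i|+|g|+\tfrac12\le\tfrac52.$$
Apply proposition 2 with $S=S_t\cap\partial O_i$ and $N=l\nu_i$. At each $t$, the probability that $O_i$ blocks $(t,q)$ is at most $(w+2)(5/(2w))^n$. Since $w+2\le5\mu$ and $n\ge2$,
$$\mathbb E\,\tau_x(q)\le w^2+\frac\pi2m(w+2)\Big(\frac5{2w}\Big)^n\le\Big(9+\frac\pi2\cdot\frac{125}{36}\Big)\mu^2<14.5\,\mu^2.$$

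*Joining two points.* Let $x\ne y$ be free, and choose $v$ uniformly in $B(0,w)$. The segment $[x+v,y+v]$ meets $O_i$ only if $v$ is within distance one of a fixed line. The set of such $v$ is covered by at most $2w+1$ balls of radius $3/2$. The number $J$ of obstacles met by the segment thus satisfies
$$\mathbb E\,J\le m(2w+1)\Big(\frac3{2w}\Big)^n\le\frac74\mu^2.$$
Travel from $x$ to $x+v$, or to the boundary of the obstacle containing it, and do the same from $y$. Connect the two paths along the segment, using one boundary arc for each obstacle met. This gives
$$c^*(x,y)\le|x-y|+\tau_x(x+v)+\tau_y(y+v)+\frac\pi2J.$$
The last three terms have expected sum less than $32\mu^2$.

*Lower bound.* For use in corollary 2, we work inside a ball $R$ of any diameter $D\ge d$. If $\mu<150$, a single ball of diameter $d$ gives detour at least $(\pi/2-1)d\ge c\,d\mu^2$. Otherwise take proposition 5 with $w=\lfloor\mu/5\rfloor\ge30$, and scale it by $\lambda=\min\{dw/9,D/6\}$. The detour from the center to a point at distance $3\lambda$ is at least $\lambda(w/5-3)\ge\lambda w/10$. In both cases, for an absolute $c>0$,
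$$\Delta_R\ge c\min\{d\mu^2,D\mu\}. \tag{6}$$
Taking $D=d\mu$ completes the proof. ∎

**Theorem 2 (restated).** *A bound $\Delta\le C(n,p)\|\mathbf d\|_p$ holds for all disjoint clutters exactly when $n=2$ and $p\le1$, or $n\ge3$ and $p<(n+1)/2$.*

*Proof.* Recall that $\|\mathbf d\|_p$ is nonincreasing in $p$.

*Necessity.* Proposition 6 rules out $p>1$ in the plane. In general, it suffices to rule out $p=(n+1)/2$. For $j=1,\dots,J$, take proposition 5 with $w=3^j$ and scale it by $1/w$. The resulting shells are disjoint and concentric. Each costs at least $1/5$ to cross, and contributes at most $(5w)^{n+1}(9/w^2)^p=15^{n+1}$ to $\sum_id_i^p$. Hence $\Delta\ge J/5-1$, while $\|\mathbf d\|_p\le225\,J^{2/(n+1)}$. Let $J\to\infty$.

*Sufficiency.* For $p\le1$, use (1). For $n\ge3$ we use induction on $n$. Put $e=\lfloor n/2\rfloor$. Increasing $p$ if necessary, assume $e<p<(n+1)/2\le e+1$. Scale so that $\sum_id_i^p\le1$. We must show $\Delta\le C$, where constants $C$ depend only on $n$ and $p$.

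*Step 1: escaping in a random subspace.* Take a free point as the origin. Let $W$ be a uniformly random subspace of dimension $n-e\ge2$. For a unit vector $v$,
$$\Pr(\operatorname{dist}(v,W)\le\eta)\le C\eta^e, \tag{7}$$
because the projection of a uniform unit vector onto $\mathbb R^e$ has bounded density. So an obstacle whose boundary meets $\{|z|\ge r/2\}$ intersects $W$ with probability at most $C(d_i/r)^e$.

The nonempty sections $O_i\cap W$ form a regular disjoint clutter in $W$. Apply proposition 3 there, with $k=1$. The expected increase in escape cost from radius $r$ to radius $2r$ is at most
$$\frac{4r}s+Cs^{n-e-1}r^{-e}\sum_id_i^e\min\{sr,d_i\}\le\frac{4r}s+Cs^{n-p}r^{1-p}.$$
Here we used $\min\{sr,d_i\}\le(sr)^{e+1-p}d_i^{p-e}$.

For $r\le1$, choose $s=\frac12r^\beta$ with $\beta=p/(n+1-p)$. Both terms are then at most $Cr^{1-\beta}$. Since $p<(n+1)/2$, we have $\beta<1$. Summing over $r=1/2,1/4,\dots$ shows that the expected cost of reaching the unit sphere within $W$ is at most $C$.

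Fix a unit vector $v$. By (7) and Markov's inequality, some $W$ has escape cost at most $C$ and $\operatorname{dist}(v,W)\ge\theta$, where $\theta=\theta(n)>0$. Thus from every free $x$, a path of length at most $C$ reaches a point $x+a$, where $a$ is a unit vector whose component orthogonal to $v$ has length at least $\theta$.

*Step 2: reaching a common hyperplane.* Given free $x\ne y$, apply step 1 at both points with $v$ parallel to $y-x$. We obtain paths ending at $x+a$ and $y+b$. Put $\bar x=x+a/2$ and $\bar y=y+b/2$.

There is $L=L(n)$ such that, if $|x-y|\ge L$, the components of $a$ and $b$ orthogonal to $\bar y-\bar x$ have length at least $\theta/2$. Assume $|x-y|\ge L$. Let the unit vector $\nu$ bisect the smaller angle between the lines spanned by those components. Then
$$\nu\perp\bar y-\bar x,\qquad|\langle\nu,a\rangle|\ge\theta/3,\qquad|\langle\nu,b\rangle|\ge\theta/3.$$
Every hyperplane $H_h=\{z:\langle z-\bar x,\nu\rangle=h\}$ with $|h|\le\theta/6$ therefore meets both paths. For a uniformly random such $h$, it meets $O_i$ with probability at most $3d_i/\theta$. So some $H_h$ satisfies
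$$\sum_{O_i\cap H_h\ne\varnothing}d_i^{p-1}\le3/\theta.$$

We have $0<p-1<(n-1)/2$. The clutter induced in $H_h$ thus has detour at most $C$, by (1) if $n=3$ and by induction if $n>3$. We reach $H_h$ from each of $x$ and $y$ at cost at most $C$. It follows that $c^*(x,y)\le|x-y|+C$.

*Step 3: nearby points.* Suppose $|x-y|<L$. The obstacles are disjoint and have diameter at most one, so any ray from $x$ contains a free point $z$ with $2L\le|z-x|\le2L+1$. Applying step 2 to $(x,z)$ and $(z,y)$ gives $c^*(x,y)\le C$. ∎

**Theorem 3 (restated).** *For ply at most $k\le n-1$ and at most $M$ intersecting subfamilies, costs in a region of diameter $D$ are at most $26D(40^nM)^{1/(n-k+2)}$, and the detour can be at least $cD(3^{-k}M)^{1/(n-k+2)}$.*

*Proof. Upper bound.* In proposition 3, take $s=(40^nM)^{-1/(n-k+2)}<1/2$. The sum over ridges is at most $Msr$, so $\tau(2r)\le\tau(r)+8r/s$. Summing over dyadic radii gives $\tau(r)\le8r/s$ from every free starting point.

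For free $x,y\in R$, the sphere of radius $D$ about $x$ is free. We reach it from $x$ at cost at most $8D/s$. We reach it from $y$ at cost at most $16D/s$, since a path from $y$ to distance $2D$ must meet it. An arc of length at most $\pi D\le2D/s$ joins the two arrival points.

*Lower bound.* Put $\mu=(3^{-k}M)^{1/(n-k+2)}$. If $\mu<150$, use a single ball of diameter $D$. Otherwise write $z=(z',z'')\in\mathbb R^{n-k+1}\times\mathbb R^{k-1}$. Take the maze of proposition 5 in the first factor, with $w=\lfloor\mu/5\rfloor$. It has $m_0\le3^{-k}M$ obstacles.

Put $h=1/(2k)$ and $Q=(-2h,2h)^{k-1}$. Replace each maze obstacle $O$ by $O\times Q$, and add the $2(k-1)$ convex walls
$$\{|z'|<3\}\times\{z''\in Q:\pm z''_j>h\},\qquad j=1,\dots,k-1.$$
An intersecting subfamily contains at most one maze obstacle and at most one wall for each $j$. The ply is therefore at most $k$, and there are at most $3^{k-1}(m_0+1)\le M$ intersecting subfamilies. All obstacles lie in $B(0,4)$.

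Until $|z'|$ reaches $3$, the walls confine a free path from the origin to $\|z''\|_\infty\le h$. Its projection to the first factor must then cross the maze. The detour to a point $(z',0)$ with $|z'|=3$ is at least $w/5-3\ge w/10$. Scaling by $D/8$ proves the lower bound.

For corollary 2, the case $k=1$ gives $\Delta_R\le1040\,D\,m^{1/(n+1)}$. Theorem 1 gives the other upper bound, and (6) matches the smaller of the two. ∎
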